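\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\def\e{\mathcal{E}}
\def\PP{\mathbb{P}}
\def\PE{\mathbb{E}}
\def\tv{\mathrm{tv}}
\def\rmd{\mathrm{d}}
\def\G{\mathcal{G}}
\def\Dir{\mathsf{D}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The limiting distribution of cyclical MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65C05, 60J22, 62F15}
\keywords{MCMC, Tempering, Simulated annealing, Metastability, Flat modes}

\begin{abstract}
Cyclical MCMC heats and cools a Markov chain periodically and keeps the state reached at the end of each cycle. Wang, Liu, Smith and Atchad\'e observed that it can give wrong weights to the modes of the target, and left these weights undetermined. We identify the law of the output. For a target proportional to $e^{-\e}$ and a cooling phase of $T$ Metropolis steps, it is close to the density
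\[\rho(x)=\exp\Big(-\e(x)+\int_0^1\Pi_\beta\big(\e\,\vert\, W_\beta(x)\big)\,\rmd\beta\Big),\]
where $\Pi_\beta\propto e^{-\beta\e}$ and $W_\beta(x)$ is the set that can be reached from $x$ by climbing less than $\beta^{-1}\log T$. The total variation error is $O(\log^7N/\log T)$, where $N$ is essentially a covering number. The result applies to every Lipschitz energy on a cube and every energy on a finite connected graph. It needs no mixing assumption, and it is uniform in the number and shape of the local minima. For posterior distributions we deduce the limiting mode weights, from polynomial to exponential cycle lengths. The suspected bias toward flat modes holds for two modes and can be reversed with three. In misspecified models with several optimal fits, the biased sampler predicts strictly better than the exact posterior.
\end{abstract}

\maketitle

\section{INTRODUCTION}
Tempering is the standard remedy for multimodality in Monte Carlo sampling. Its cheapest form varies the temperature along a fixed periodic schedule and applies no correction for doing so. This is the cyclical MCMC of Zhang et al.\ \cite{zhang}, which is widely used in Bayesian deep learning. Each of its cycles ends with a run of simulated annealing that stops at the temperature of the target.

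Wang, Liu, Smith and Atchad\'e \cite{wang} asked what this algorithm samples. For slowly mixing kernels they showed, under conditions of no escape and of mixing within modes, that the output is close to a mixture of the correct components. The weights of that mixture are the occupation probabilities of the chain itself at an intermediate time, and so they remain unknown. The simulations in \cite{wang} show that the weights can be far from the true ones. They led the authors to suggest that the algorithm systematically favors flat modes, and that this could help prediction.

We determine the law of the output on an arbitrary landscape. Theorem~\ref{thm:main} gives a closed formula with a non-asymptotic error bound. The formula is thermodynamic integration, with each mean energy computed over the part of the space that is accessible at that temperature. The theorem also shows that the density ratio between the output and the target can be read from the energies seen during the next heating phase. Theorem~\ref{thm:weights} evaluates the formula for posterior distributions. Corollaries~\ref{cor:flat} and~\ref{cor:pred} then address the two suggestions of \cite{wang}. The first is true for two modes and false in general. The second is true when a misspecified model has several distinct optimal fits.

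The idea that a cooled system keeps the populations it had when its barriers became impassable is old in physics; see Palmer \cite{palmer} and the two-level computations of Huse and Fisher \cite{huse}. The classical theory of annealing mostly concerns schedules slow enough to reach the global minima \cite{hajek,holley,chiang}. For finite horizons it gives exponents of convergence \cite{catoni,trouve}, which do not resolve the weights of comparable modes. Recent work gives conditions under which uncorrected annealing reaches its target \cite{guo,he}, examples where it is exponentially slow \cite{chehab}, and ways of reweighting its output \cite{agarwal,monmarche,son}. Ali, Khan and Ahmad \cite{ali} derive and test numerically an approximate law for the two weights in the Curie--Weiss model, where the mode is selected at a bifurcation. We know of no earlier theorem that gives the biased law itself for general landscapes.

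The main difficulty is that, with many local minima, there may be no temperature at which all barriers are either easy or impassable. We handle this with a dissipation argument for the time-reversed chain (Lemma~\ref{lem:track}), which needs no separation of time scales.

Section~\ref{sec:motiv} recalls the statistical question, and Section~\ref{sec:algo} defines the algorithm and the density $\rho$. The results are in Section~\ref{sec:results}. They are proved in Sections~\ref{sec:proof:main} and~\ref{sec:proof:weights} and in the appendices.

\section{MOTIVATION: THE WEIGHTS OF A MULTIMODAL POSTERIOR}\label{sec:motiv}
Consider observations ${\bf y}_1,\ldots,{\bf y}_n$, a model $f_\theta$ and a prior density $\mu_0$. The posterior is proportional to $e^{-nU_n}$, where
\begin{equation}\label{eq:Un}
U_n(\theta)=-\frac1n\sum_{k=1}^n\log f_\theta({\bf y}_k)-\frac1n\log\mu_0(\theta)+\mathrm{const}.
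\end{equation}
A sampler with output law $\nu$ predicts with the density $f_\nu\eqdef\int f_\theta\,\nu(\rmd\theta)$. For large $n$ every mode is narrow, so to first order $f_\nu$ depends only on the locations and weights of the modes. The weights are thus the part of $\nu$ that matters most for prediction.

\section{CYCLICAL MCMC AND THE FROZEN DENSITY}\label{sec:algo}
Let $\Theta$ be a compact metric space, possibly finite, with a reference \emph{probability} measure $\rmd x$. Let $\e:\Theta\to\mathbb R$ be continuous. We set
\[Z_\beta(A)\eqdef\int_Ae^{-\beta\e(x)}\rmd x,\qquad Z_\beta\eqdef Z_\beta(\Theta),\qquad\Pi_\beta\eqdef e^{-\beta\e}/Z_\beta.\]
The target is $\Pi=\Pi_1$. We write $\Pi_\beta(f\vert A)$ for the mean of $f$ under $\Pi_\beta$ conditioned on $A$. We identify measures with their densities, and $\|\cdot\|_\tv$ is normalized as the $L^1$ norm.

Cyclical MCMC with cycle length $L$ uses a $1$-periodic function $\beta(\cdot)$ that falls from $1$ to a small value and returns to $1$. The usual choice is
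\begin{equation}\label{eq:cos}
\beta(t)=\cos^2(\pi t).
\end{equation}
Iteration $j$ applies a kernel that leaves $\Pi_{\beta(j/L)}$ invariant, and the outputs are the states at times $L,2L,\ldots$.

Only the last, cooling part of a cycle will matter. We index its inverse temperatures as
\[0<\beta_0\leq\beta_1\leq\cdots\leq\beta_T=1\]
and its kernels as $M_1,\ldots,M_T$. We study $\nu^{(T)}\eqdef\nu^{(0)}M_1\cdots M_T$ for an arbitrary law $\nu^{(0)}$. The kernels are of Metropolis type in the following sense.

\begin{assumption}\label{H1}
There are a continuous symmetric function $H:\Theta^2\to(-\infty,\infty]$ with $H(x,y)\geq H(x,x)=\e(x)$, a symmetric function $Q>0$ and numbers $a_j>0$ such that
\[M_j(x,\rmd y)=r_j(x)\delta_x(\rmd y)+e^{\beta_j\e(x)}c_j(x,y)\rmd y,\]
where $r_j\geq0$, $c_j$ is symmetric, and
\[\tfrac12a_jQe^{-\beta_jH}\leq c_j\leq a_jQe^{-\beta_jH}.\]
Moreover $M_j$ is positive semidefinite on $L^2(\Pi_{\beta_j})$.
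\end{assumption}

We say that the chain \emph{jumps} when it uses the second term of $M_j$. The kernel of the toy example of \cite{wang} is random walk Metropolis with proposal $\textbf{N}(x,\sigma^2\beta_j^{-1}I)$. On $\Theta=[0,1]^p$, with proposals outside $\Theta$ rejected, it satisfies H\ref{H1} with $Q=1$, $a_j=(\beta_j/2\pi\sigma^2)^{p/2}$ and
\begin{equation}\label{eq:H}
H(x,y)=\max(\e(x),\e(y))+\frac{|x-y|^2}{2\sigma^2}.
\end{equation}
It is positive because $c_j$ is the product of two positive semidefinite kernels, namely a Gaussian kernel and $\min(e^{-\beta_j\e(x)},e^{-\beta_j\e(y)})$; see \cite{baxendale}.

As is usual for annealing \cite{hajek,catoni}, define the communication height
\[H^\star(x,y)\eqdef\inf\Big\{\max_{1\leq i\leq k}H(x_{i-1},x_i):\;k\geq1,\;x_0=x,\;x_k=y\Big\},\]
and let $V_x(s)\eqdef\{y:H^\star(x,y)<s\}$. In the case (\ref{eq:H}), if $\nabla^2\e\succeq-4\sigma^{-2}I$, then $\e\leq H(x,y)$ on the segment $[x,y]$. The set $V_x(s)$ is then just the connected component of $x$ in $\{\e<s\}$.

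The set accessible from $x$ at inverse temperature $\beta$ is
\[W_\beta(x)\eqdef V_x\Big(\e(x)+\frac{\log T}{\beta}\Big),\]
and the \emph{frozen density} is
\begin{equation}\label{eq:rho}
\rho(x)\eqdef\exp\Big(-\e(x)+\int_0^1\Pi_\beta\big(\e\,\vert\,W_\beta(x)\big)\rmd\beta\Big).
\end{equation}
No normalizing constant is included. That $\rho$ has mass close to one is part of our result. Since $\log Z_1=-\int_0^1\Pi_\beta(\e)\rmd\beta$, we can also write
\[\log\frac{\rho(x)}{\Pi(x)}=\int_0^1\Big[\Pi_\beta\big(\e\,\vert\,W_\beta(x)\big)-\Pi_\beta(\e)\Big]\rmd\beta.\]

\subsection{The toy example revisited}
In \cite[Section 3.1]{wang} the target is $\frac12\textbf{N}(5,1)+\frac12\textbf{N}(-5,0.01)$, with $\sigma^2=0.25$ and $T\approx2500$. The barrier given by (\ref{eq:H}) is about $34$, so the modes separate at $\beta\approx(\log2500)/34\approx0.23$. At that temperature their masses are in the ratio $1:0.1^{0.77}$. The formula therefore predicts a weight of about $0.85$ for the wide mode. The true weight is $0.5$, and the simulation in \cite{wang} gave $0.87$. This rough calculation is only an illustration, since so small a $T$ is outside the range of our error bound.

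\section{MAIN RESULTS}\label{sec:results}
\subsection{General landscapes}
We measure the size of the problem by one integer $N\geq3$.

\begin{assumption}\label{H2}
\begin{enumerate}[(i)]
\item The $a_j$ and $Q$ take values in $[1/N,N]$.
\item $\Theta$ has a Borel partition into cells of measure at least $1/N$ such that $H(x',y')\leq H(x,y)+1$ whenever $x,x'$ share a cell and $y,y'$ share a cell.
\item $\beta_0\geq1/N$, $\;\beta_0(\sup H^\star-\min\e)\leq1$, and $\beta_j-\beta_{j-1}\leq N/T$ for all $j$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:rwm}
H\ref{H2} does not restrict the geometry of the modes. Take random walk Metropolis on $[0,1]^p$ with any $\Lambda$-Lipschitz energy and $1/\Lambda\leq\sigma^2\leq1$. Suppose that the schedule has increments at most $B/T$, and start the cooling phase at a value $\beta_0\in[1/(4p\Lambda),1/(2p\Lambda)]$. Using cubes of side $1/\lceil4p\Lambda\rceil$ as cells, we see that H\ref{H2} holds for every $N\geq\max\{(30p\Lambda)^p,B\}$.

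Lazy Metropolis chains on a finite connected graph are also covered, if their symmetric proposal gives probability at least $1/|\Theta|$ to each edge. The cells are points, $H=\infty$ between distinct non-adjacent points, and $N$ is of order $|\Theta|+\max\e-\min\e+B$.
\hfill$\square$
\end{remark}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Assume H\ref{H1}, H\ref{H2} and $C\log^7N\leq\log T\leq N$. Let $\nu^{(0)}$ be arbitrary.
\begin{enumerate}[(a)]
\item We have
\[\|\nu^{(T)}-\rho\|_\tv\leq C\,\frac{\log^7N}{\log T}.\]
\item Draw $Y_T\sim\nu^{(T)}$ and heat it again, by drawing $Y_{j-1}\sim M_j(Y_j,\cdot)$ for $j=T,\ldots,1$. Then for $0<r\leq1$,
\[\PP\bigg(\Big|\log\frac{\rho(Y_T)}{\Pi(Y_T)}-\log\frac{Z_1}{Z_{\beta_0}}-\sum_{j=0}^{T-1}(\beta_{j+1}-\beta_j)\e(Y_j)\Big|>r\bigg)\leq\frac{C}{r^2}\,\frac{\log^7N}{\log T}.\]
\end{enumerate}
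\end{theorem}
\begin{proof}
See Section~\ref{sec:proof:main}.
\end{proof}

\begin{remark}
The condition $\log T\leq N$ can be met by increasing $N$. As $\nu^{(0)}$ is arbitrary, (a) applies to the output of every cycle, conditionally on all earlier cycles. For a symmetric schedule, the heating in (b) is, up to one step, what the algorithm does next. So the run records the importance weight of each output, up to a common constant, without any knowledge of the modes. The sum in (b) is the statistic used in reverse annealed importance sampling \cite{neal,burda}. The content of (b) is that it is nearly a deterministic function of the output.
\hfill$\square$
\end{remark}

\begin{remark}
We have not optimized the power $7$, but the factor $1/\log T$ in (a) cannot be improved. Take $\Theta=\{0,1\}$, $\e(x)=x$, $H(0,1)=2\log T$, $Q=a_j=1$ and a linear schedule, so that $N=O(\log T)$. The square root of $M_j$ satisfies H\ref{H1} with some $a_j\in[\frac12,1]$. Hence the same law $\nu^{(T)}$ is also produced by a cooling phase of $2T$ steps. But the values of $\rho(0)$ for $T$ and $2T$ differ by an amount of order $1/\log T$.
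\hfill$\square$
\end{remark}

\subsection{The large sample regime}
We now take $\Theta=[0,1]^p$ and $\e=nU_n$, with $\min U_n=0$. We run cyclical MCMC with the schedule (\ref{eq:cos}), an even cycle length $L_n$, and random walk Metropolis with proposal $\textbf{N}(x,\sigma^2(n\beta)^{-1}I)$ for a fixed $\sigma$. Any kernel may be used when $\beta=0$. Put
\[\tau_n\eqdef\log(L_n/\sqrt n).\]

\begin{assumption}\label{H3}
$U_n\to U$ in $C^2(\Theta)$. The global minimizers $\theta_1,\ldots,\theta_d$ of $U$ are interior and have positive definite Hessians. With $\theta_{i,n}$ the minimizer of $U_n$ near $\theta_i$,
\[\liminf_n\frac{\tau_n}{\log n}>0,\qquad\frac n{\tau_n}\to t_\infty\in(0,\infty],\qquad\tau_nU_n(\theta_{i,n})\to\delta_i\in[0,\infty).\]
\end{assumption}

This allows cycle lengths from $n^{1/2+c}$ to $e^{n/c}$, for any $c>0$. Let $h_{ij}$ be the communication height between $\theta_i$ and $\theta_j$ for (\ref{eq:H}) with $U$ in place of $\e$. It is positive for $i\neq j$, since a chain that leaves a small ball around $\theta_i$ must visit an annulus or make a long step. Define the flatness of a mode, and the tempered mass of a set $J$ of modes, by
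\[v_i\eqdef\det\big(\nabla^2U(\theta_i)\big)^{-1/2},\qquad z_t(J)\eqdef\sum_{j\in J}v_je^{-t\delta_j}.\]
Given $i$, let $t_1<\cdots<t_r$ be the distinct numbers $1/h_{ij}$, $j\neq i$, that are less than $t_\infty$. Put $J_0=\{1,\ldots,d\}$, $J_\ell=\{j:t_\ell h_{ij}<1\}$ and
\begin{equation}\label{eq:w}
w_i\eqdef\frac{z_{t_\infty}(\{i\})}{z_{t_\infty}(J_r)}\prod_{\ell=1}^r\frac{z_{t_\ell}(J_\ell)}{z_{t_\ell}(J_{\ell-1})}.
\end{equation}
If $t_\infty=\infty$, then $J_r=\{i\}$ and the first factor is read as $1$. Since $h$ is an ultrametric, (\ref{eq:w}) describes a random descent along a tree of clusters. Each time a cluster splits, a piece is chosen in proportion to its tempered mass at that moment. In particular $\sum_iw_i=1$.

\begin{theorem}\label{thm:weights}
Assume H\ref{H3}. For each $n$, let $\nu_n$ be the law of the output of any one cycle, for any initial distribution. Then $\nu_n$ converges weakly to the law that gives mass $w_i$ to $\theta_i$, $1\leq i\leq d$.
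\end{theorem}
\begin{proof}
See Section~\ref{sec:proof:weights}.
\end{proof}

\begin{remark}
Let $nU_n=nU-\log\mu_0+\mathrm{const}$ for a smooth positive $\mu_0$, and let $\log L_n=o(n)$. Then all $\delta_i$ vanish and $w_i\propto v_i$, whereas the true weights are asymptotically proportional to $v_i\mu_0(\theta_i)$. So the algorithm ignores the prior, and it is biased even when all modes have the same shape, unless they also have the same height.
\hfill$\square$
\end{remark}

\subsubsection{Flat modes}
When $t_\infty<\infty$, Laplace's method shows that the true weights converge to $w_i^\Pi\eqdef z_{t_\infty}(\{i\})/z_{t_\infty}(J_0)$.

\begin{corollary}\label{cor:flat}
\begin{enumerate}[(a)]
\item Assume H\ref{H3} with $d=2$ and $t_\infty<\infty$. Then
\[\frac{w_1}{w_2}=\Big(\frac{w_1^\Pi}{w_2^\Pi}\Big)^{\alpha}\Big(\frac{v_1}{v_2}\Big)^{1-\alpha},\qquad\alpha=\min\Big(1,\;\lim_n\frac{\log L_n}{nh_{12}}\Big).\]
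\item For every $K>2$ there is a one-dimensional example with three modes in which $w_3^\Pi\geq1-2/K$ and $w_1\geq1-2/K$, although mode $1$ is the sharpest and $v_1=v_3/K^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is (\ref{eq:w}) for $d=2$. For (b), choose a smooth $U$ with minimizers $\theta_1<\theta_2<\theta_3$, with $v=(1,K^4,K^2)$, and with successive barriers $1/2$ and $4$. For small $\sigma$ this gives $h_{12}=1/2$ and $h_{13}=h_{23}=4$. Take $\log L_n\sim n$, so that $t_\infty=1$, and perturb $U$ by a smooth function times $1/n$ to get $\delta=(0,5,1)\log K$. At $t=1$ the tempered masses are $(1,K^{-1},K)$, which gives the bound on $w_3^\Pi$. The only split occurs at $t=1/4$, where the masses are $(1,K^{11/4},K^{7/4})$. Hence $w_1\geq(1-1/K)^2$.
\end{proof}

In (b), a wide mode of negligible posterior mass captures the chain and later hands it to a sharp neighbor.

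\subsubsection{Prediction}
Let the data in (\ref{eq:Un}) be independent copies of a random variable ${\bf y}$. Define the risk $\mathsf R(f)\eqdef-\PE\log f({\bf y})$, and let $\mathsf R_\star\eqdef\min_\theta\mathsf R(f_\theta)$.

\begin{corollary}\label{cor:pred}
Suppose that $\log f_\theta({\bf y})$ and its first three derivatives in $\theta$ are uniformly bounded, and that $\mu_0$ is positive and $C^2$. Suppose that $\theta\mapsto\mathsf R(f_\theta)$ has $d\geq2$ global minimizers, all interior with positive definite Hessians, and that no two of the variables $f_{\theta_i}({\bf y})$ are almost surely equal. Let $\liminf\log L_n/\log n>1/2$ and $\log L_n=o(\sqrt n)$. Then, in probability,
\[\mathsf R(f_{\Pi})\to\mathsf R_\star,\qquad\mathsf R(f_{\nu_n})\to\mathsf R\Big(\frac{\sum_iv_if_{\theta_i}}{\sum_iv_i}\Big)<\mathsf R_\star.\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:pred}.
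\end{proof}

The instability of the posterior in this setting goes back to Berk \cite{berk}, and it motivates bagged posteriors \cite{huggins}. Cyclical MCMC averages over the competing fits automatically, because it selects its mode at a temperature where the sampling noise in $U_n$ is not yet visible.

\section{CONCLUDING REMARKS}
Cyclical MCMC has a well defined target, the frozen density (\ref{eq:rho}). The cycle length enters only through its logarithm. Outputs that look stable when $L$ is doubled are therefore weak evidence of correctness. The same formula describes ordinary simulated annealing stopped at a positive temperature.

Our results have two limitations. Since $\log N$ grows at least linearly with the dimension, they concern fixed dimension and long cycles, like the classical theory of annealing. They also concern exactly reversible kernels. Stochastic gradient noise can change the effective landscape, and we do not treat it.

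\section{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}
Put
\[\lambda=\log N,\quad\tau=\log T,\quad\varepsilon=\lambda^7/\tau,\quad\kappa=10\lambda^2,\quad\eta=40\kappa/\tau.\]
By the choice of $C$ we may assume that $\varepsilon$ is below a small absolute constant. As $1/\varepsilon\leq\tau\leq N$, the integer $N$ is then large, and
\[T\geq N^{100},\quad e^{-\kappa}\leq N^{-10},\quad\frac1N\leq\eta\leq\frac1{100\kappa},\quad\beta_{j+1}\leq e^\eta\beta_j,\quad\eta\kappa^2\lambda=O(\varepsilon).\]
All constants in $O(\cdot)$ are absolute. Adding the same constant to $\e$ and $H$ changes neither the assumptions nor $\rho$. \emph{Whenever a point $x$ is fixed, we normalize so that $\e(x)=0$.}

We first show that the output density is essentially at least $\rho$. We then show that $\rho$ has mass at least $1-O(\varepsilon)$.

\subsection{Wells}
If $y\in V_x(s)$, then $\e(y)<s$, $V_y(s)=V_x(s)$, and $H(y,z)\geq s$ for all $z\notin V_x(s)$. A \emph{well} is a set $V=V_x(s)$ with $s\geq\e(x)+2$, and we write $m(V)=\inf_V\e$. Note that $\Theta$ is a well and that $\max\e-\min\e\leq N$.

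If $y\in V$ and $\e(y)<s-1$, then the cell of $y$ lies in $V$, and $\e\leq\e(y)+1$ on it. Hence $N^{-2}\leq e^{\beta m(V)}Z_\beta(V)\leq1$ for $0<\beta\leq2$. With Jensen's inequality this gives
\begin{equation}\label{eq:well}
\Pi_\beta\big(e^{\beta(\e-m(V))}\vert V\big)\leq N^2,\qquad0\leq\Pi_\beta(\e\vert V)-m(V)\leq\min(N,2\lambda/\beta).
\end{equation}
For a nonincreasing family $A(\beta)$ of wells containing $x$, let $\rho_A(x)$ be (\ref{eq:rho}) with $A(\beta)$ in place of $W_\beta(x)$. Integrating (\ref{eq:well}) gives
\begin{equation}\label{eq:rhoA}
\log\rho_A(x)\leq3\lambda^2-\int_0^1\big[\e(x)-m(A(\beta))\big]\rmd\beta.
\end{equation}

The next two lemmas use standard arguments and are proved in Appendix~\ref{app:lemmas}. The first is a path bound in the manner of \cite{holley}.

\begin{lemma}\label{lem:poinc}
Let $V=V_x(s)$ be a well, let $S\supseteq V_x(s+1)$, and let $u$ be bounded, with average $\bar u$ over $V$ for the reference measure. Then
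\[\int_V(u-\bar u)^2\leq\frac{N^7e^{\beta_js}}{a_j}\cdot\frac12\iint_{S\times S}(u(y)-u(z))^2c_j(y,z)\,\rmd y\,\rmd z.\]
\end{lemma}

\begin{lemma}\label{lem:forget}
Let $\bar\nu\eqdef\Pi_{\beta_0}M_1\cdots M_T$. Then $\|\nu^{(T)}-\bar\nu\|_\tv\leq4/N$.
\end{lemma}

\subsection{The path of local equilibria}
Fix $x$. For $0<\beta\leq2$ define
\[S_\beta\eqdef V_x(e^\eta\tau/\beta),\qquad g(\beta)\eqdef-m(S_\beta),\qquad\pi_\beta\eqdef\Pi_\beta(\cdot\vert S_\beta).\]
Thus $W_\beta(x)=S_{\beta e^\eta}$, and $g$ is nonnegative and nonincreasing. Call $x$ \emph{regular} if $\int_0^2g\leq\kappa$. For regular $x$ we have $\beta g(\beta)\leq\kappa$, so that
\begin{equation}\label{eq:low}
e^{-\beta\e}\leq e^\kappa\mbox{ on }S_\beta,\qquad Z_\beta(S_\beta)\leq e^\kappa.
\end{equation}
We will use the following criterion:
\begin{equation}\label{eq:crit}
\mbox{if $\rho_A(x)\geq1/N$ and $A(\beta)\supseteq S_{\beta e^{2\eta}}$ for all $\beta\leq1$, then $x$ is regular.}
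\end{equation}
Indeed (\ref{eq:rhoA}) gives $\int_0^1g(\beta e^{2\eta})\rmd\beta\leq4\lambda^2$, so $\int_0^2g\leq2\int_0^1g\leq8e^{2\eta}\lambda^2\leq\kappa$. In particular, $x$ is regular if $\rho(x)\geq1/N$.

The next lemma says that the path $\beta\mapsto\pi_\beta$ has length $O(\kappa)$, however many times the wells split. Define
\[\Omega(\beta)\eqdef\log Z_\beta(S_\beta)+\int_\beta^2g+\lambda\log(2/\beta).\]

\begin{lemma}\label{lem:path}
Let $x$ be regular.
\begin{enumerate}[(a)]
\item $\Omega$ is nonincreasing and $\Omega(N^{-2})-\Omega(2)\leq3\kappa$.
\item If $\beta\leq\gamma\leq\beta'\leq2$ and $A$ is a well with $S_{\beta'}\subseteq A\subseteq S_\beta$, then
\[\|\Pi_\gamma(\cdot\vert A)-\pi_\beta\|_\tv\leq4\big(\Omega(\beta)-\Omega(\beta')\big).\]
\item If $\beta\leq1$, $A\subseteq S_{\beta/2}$ is a well containing $x$, and $\mu$ is a probability measure on $S_{\beta/2}$, then
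\[\mu(\e)\geq\Pi_\beta(\e\vert A)-\beta^{-1}\big(2\kappa\|\mu-\Pi_\beta(\cdot\vert A)\|_\tv+N^{-8}\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $\beta\leq\beta'$ we have $Z_\beta(S_{\beta'})\geq e^{-(\beta'-\beta)g(\beta')}Z_{\beta'}(S_{\beta'})$ and $\int_\beta^{\beta'}g\geq(\beta'-\beta)g(\beta')$. Therefore
\[\Omega(\beta)-\Omega(\beta')\geq-\log\pi_\beta(S_{\beta'})+\lambda\log(\beta'/\beta)\geq0.\]
Together with $-2\lambda\leq\log Z_\beta(S_\beta)\leq\kappa$, this proves (a).

For (b), note first that $\|\Pi_\beta(\cdot\vert A)-\pi_\beta\|_\tv=2\pi_\beta(A^c)\leq-2\log\pi_\beta(S_{\beta'})$. Next, the derivative of $\Pi_\gamma(\cdot\vert A)$ in $\gamma$ has norm equal to the mean absolute deviation of $\e$ under that law. This is at most $4\lambda/\gamma$ by (\ref{eq:well}). Adding the two contributions gives (b).

For (c), let $\varphi=\min(\e,\kappa/\beta)$. Then $\mu(\e)\geq\mu(\varphi)$, and $|\varphi|\leq2\kappa/\beta$ on $S_{\beta/2}$. Since $m(A)\leq0$, (\ref{eq:well}) gives $\beta\,\Pi_\beta(\e-\varphi\vert A)\leq N^2e^{-\kappa}\leq N^{-8}$.
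\end{proof}

\subsection{The heating chain}
Let $Y_T=x$ and $Y_{j-1}\sim M_j(Y_j,\cdot)$. By reversibility, $M_j$ maps a density $\mu$ to the density $e^{-\beta_j\e}M_j(e^{\beta_j\e}\mu)$. Iterating this from $\Pi_{\beta_0}$ shows that $\bar\nu$ has density
\[\bar\nu(x)=Z_{\beta_0}^{-1}e^{-\e(x)}\,\PE_x\exp\Big(\sum_{j=0}^{T-1}(\beta_{j+1}-\beta_j)\e(Y_j)\Big).\]
This identity is well known \cite{jarzynski,neal,burda}, and it is the iterate of the density recursion used in \cite{wang}. By H\ref{H2}(iii), $W_\beta(x)=\Theta$ for $\beta\leq\beta_0$. Hence $\bar\nu(x)=\rho(x)\PE_xe^\xi$, where
\begin{equation}\label{eq:xi}
\xi\eqdef\sum_{j=0}^{T-1}\int_{\beta_j}^{\beta_{j+1}}\big[\e(Y_j)-\Pi_\beta(\e\vert W_\beta(x))\big]\rmd\beta.
\end{equation}
In this subsection and the next two, $x$ is regular.

\smallskip
\noindent\emph{Confinement.} Let $\hat M_j$ be $M_j$ with $c_j$ restricted to $S_{\beta_j}\times S_{\beta_j}$, the removed mass being added to $r_j$. This kernel is reversible for $\Pi_{\beta_j}$ and leaves $\pi_{\beta_j}$ invariant. It is positive semidefinite, being the compression of $M_j$ to $S_{\beta_j}$ plus a nonnegative multiplication operator. Let $\hat Y$ be the heating chain for these kernels, started at $\hat Y_T=x$. Then $\hat Y_{j-1}\in S_{\beta_j}\subseteq S_{\beta_{j-1}}$.

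From $x$, this chain jumps with probability at least $1/(2eN^3)\geq N^{-4}$, as we see by integrating $c_j(x,\cdot)$ over the cell of $x$. So the probabilities $\alpha_j$ that it has not jumped on reaching time $j$ satisfy $\alpha_j\leq(1-N^{-4})^{T-j}$. The law of $\hat Y_j$ is $\alpha_j\delta_x$ plus a density $\tilde u_je^{-\beta_j\e}$. Put $\ell_j=(\beta_j-\beta_{j-1})g(\beta_j)$, so that $\sum_j\ell_j\leq\kappa$. Since $c_j(x,y)\leq N^2e^{-\beta_j\e(y)}$,
\[\|\tilde u_{j-1}\|_\infty\leq e^{\ell_j}\big(\|\tilde u_j\|_\infty+N^2\alpha_j\big),\qquad\mbox{and so}\qquad\|\tilde u_j\|_\infty\leq N^6e^\kappa.\]
On $S_{\beta_j}\times S_{\beta_j}^c$ we have $c_j\leq N^2e^{-\tau e^\eta}\leq N^2e^{-40\kappa}/T$. Thus $Y$ and $\hat Y$ can be coupled so that they agree at all times, except with probability $(1+N^6e^\kappa)N^2e^{-40\kappa}\leq e^{-\kappa}$.

Let $j_\star=T-N^5$, so that $\alpha_{j_\star}\leq e^{-N}\leq e^{-\kappa}$. Let $\G$ be the event that $\hat Y$ has jumped on reaching time $j_\star$ and that $Y=\hat Y$. Then $\PP_x(\G^c)\leq2e^{-\kappa}$. For $j\leq j_\star$, let $\mu_j=u_je^{-\beta_j\e}$ be the density of $\hat Y_j$ given only that $\hat Y$ has jumped on reaching $j_\star$. Then
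\[\mu_{j-1}=e^{-\beta_j\e}\hat M_ju_j,\qquad u_j\leq e^{2\kappa},\qquad\mu_j\leq e^{3\kappa},\]
and $\mu_j$ is within $O(e^{-\kappa})$ of the law of $Y_j$ given $\G$.

\smallskip
\noindent\emph{Dissipation.} Define
\begin{align*}
\Dir_j(u,v)&\eqdef\int v\,(u-\hat M_ju)\,e^{-\beta_j\e}\\
&=\frac12\iint_{S_{\beta_j}\times S_{\beta_j}}(u(y)-u(z))(v(y)-v(z))c_j(y,z)\,\rmd y\,\rmd z,
\end{align*}
and write $\Dir_j(u)=\Dir_j(u,u)$. Let $\psi_j\eqdef\int\mu_ju_j$. By the Cauchy--Schwarz inequality and (\ref{eq:low}),
\begin{equation}\label{eq:psi}
e^{-\kappa}\leq1/Z_{\beta_j}(S_{\beta_j})\leq\psi_j\leq e^{2\kappa}.
\end{equation}
Positivity gives $\hat M_j^2\preceq\hat M_j$, so
\[\psi_{j-1}\leq e^{\ell_j}\int(\hat M_ju_j)^2e^{-\beta_j\e}\leq e^{\ell_j}\big(\psi_j-\Dir_j(u_j)\big).\]
Hence the numbers $\Delta_j\eqdef\ell_j+\log(\psi_j/\psi_{j-1})$, $1\leq j\leq j_\star$, satisfy
\begin{equation}\label{eq:diss}
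0\leq\Dir_j(u_j)\leq\Delta_j\psi_j,\qquad\sum_j\Delta_j\leq4\kappa.
\end{equation}

\subsection{The heating chain follows the local equilibria}
Let $b_k=e^{-2k\eta}$, and cut time into the blocks $I_k=\{j:b_{k+1}<\beta_j\leq b_k\}$. Let $I_K$ be the block that contains $0$, so that $K\leq\lambda/(2\eta)$. For $k<K$, H\ref{H2}(iii) shows that $I_k$ has at least $T/N^3$ elements. Consequently all indices in $I_1,\ldots,I_K$ are at most $j_\star$, and
\begin{equation}\label{eq:clock}
T/N^4\leq\mathsf a_k\leq TN\quad\mbox{for }k<K,\qquad\mbox{where }\mathsf a_k\eqdef\sum_{j\in I_k}a_j.
\end{equation}
Let $R=\lceil8\lambda\rceil$. For $0\leq k\leq K$, and for $R+2\leq k\leq K$ respectively, put
\[\omega_k\eqdef\Omega(b_{k+1})-\Omega(b_k)+\sum_{j\in I_k,\;1\leq j\leq j_\star}(\Delta_j+\ell_j),\qquad\bar\omega_k\eqdef\sum_{i=k-R-1}^k\omega_i.\]
By Lemma~\ref{lem:path}(a) and (\ref{eq:diss}), $\sum_k\omega_k\leq8\kappa$. Hence
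\begin{equation}\label{eq:budget}
\sum_k\bar\omega_k=O(\kappa\lambda).
\end{equation}

\begin{lemma}\label{lem:track}
For $R+2\leq k\leq K$ and $j\in I_k$, we have $\|\mu_j-\pi_{\beta_j}\|_\tv=O(\bar\omega_k+e^{-\kappa})$.
\end{lemma}
\begin{proof}
Write $\omega=\bar\omega_k$. We may assume that $\omega\leq1/20$.

\emph{Step 1: choice of two times.} Since $2^R>N^5$, (\ref{eq:clock}) gives an $i\in[k-R,k-1]$ with $\mathsf a_{i-1}\leq2\mathsf a_i$. Let $s=\max I_{i-1}$, and let $t\in I_i$ minimize $\Dir_t(u_t)/a_t$. For $r\in I_{i-1}\cup I_i$ we have $\psi_r\leq e^\omega\psi_t\leq2\psi_t$. So by (\ref{eq:diss}),
\begin{equation}\label{eq:small}
\sum_{r\in I_{i-1}\cup I_i}\Dir_r(u_r)\leq2\omega\psi_t,\qquad\frac{\Dir_t(u_t)}{a_t}\leq\frac{2\omega\psi_t}{\mathsf a_i}.
\end{equation}

\emph{Step 2: $u_t$ is large where the chain was at time $s$.} Let $t<r\leq s$. Then $S_{\beta_r}\subseteq S_{\beta_t}$, and on $S_{\beta_r}\times S_{\beta_r}$,
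\[e^{-(\beta_r-\beta_t)H}\leq e^{4\eta\beta_rg(\beta_r)}\leq e^{4\eta\kappa}\leq2.\]
By H\ref{H1} it follows that $\Dir_r(u_t)\leq4(a_r/a_t)\Dir_t(u_t)$. Summing, and using $\mathsf a_{i-1}+\mathsf a_i\leq3\mathsf a_i$, we get $\sum_{r=t+1}^s\Dir_r(u_t)\leq24\omega\psi_t$. Now
\[\int(\mu_r-\mu_{r-1})u_t=\Dir_r(u_r,u_t)\geq-\tfrac12\big(\Dir_r(u_r)+\Dir_r(u_t)\big).\]
Summing over $t<r\leq s$ yields
\begin{equation}\label{eq:overlap}
\int\mu_su_t\geq(1-13\omega)\psi_t.
\end{equation}

\emph{Step 3: $u_t$ is almost constant there.} As $\beta_{s+1}>b_{i-1}$, the density $\mu_s$ is supported in
\[V\eqdef S_{b_{i-1}}=V_x(e^{-\eta}\tau/b_i).\]
We have $V_x(e^{-\eta}\tau/b_i+1)\subseteq S_{\beta_t}$ and $\beta_te^{-\eta}\tau/b_i\leq\tau-20\kappa$. Let $\bar u$ be the average of $u_t$ over $V$. By Lemma~\ref{lem:poinc}, (\ref{eq:small}), (\ref{eq:psi}) and (\ref{eq:clock}),
\[\int_V(u_t-\bar u)^2\leq N^7\,Te^{-20\kappa}\,\frac{2e^{2\kappa}N^4}{T}\leq e^{-16\kappa}.\]
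So $\int_V|u_t-\bar u|\leq e^{-8\kappa}$. Put $Z=Z_{\beta_t}(S_{\beta_t})$. From $\mu_s\leq e^{3\kappa}$, (\ref{eq:overlap}) and (\ref{eq:psi}),
\[\bar u\geq(1-13\omega)\psi_t-e^{-5\kappa}\geq(1-13\omega-e^{-4\kappa})/Z.\]
By Lemma~\ref{lem:path}(b), $\pi_{\beta_t}(V^c)\leq4\omega$. Using (\ref{eq:low}) we conclude that
\begin{align*}
\tfrac12\|\mu_t-\pi_{\beta_t}\|_\tv&\leq\pi_{\beta_t}(V^c)+\int_V(1/Z-u_t)^+e^{-\beta_t\e}\\
&\leq17\omega+e^{-4\kappa}+e^{-7\kappa}.
\end{align*}

\emph{Step 4: from $t$ to $j$.} The kernel $\hat M_r$ preserves $\pi_{\beta_r}$ and contracts total variation. Thus
\[\|\mu_j-\pi_{\beta_j}\|_\tv\leq\|\mu_t-\pi_{\beta_t}\|_\tv+\sum_{r=j+1}^t\|\pi_{\beta_r}-\pi_{\beta_{r-1}}\|_\tv.\]
By Lemma~\ref{lem:path}(b), the sum is at most $4(\Omega(\beta_j)-\Omega(\beta_t))\leq4\omega$.
\end{proof}

\subsection{The pointwise lower bound}
Let $j\in I_k$ with $j<T$, and let $\beta\in[\beta_j,\beta_{j+1}]$. If $k\geq R+2$, then $\beta e^\eta\leq b_{k-1}$, so Lemma~\ref{lem:path}(b) gives
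\[\|\Pi_\beta(\cdot\vert W_\beta(x))-\pi_{\beta_j}\|_\tv\leq4\bar\omega_k.\]
By Lemma~\ref{lem:track}, the law of $Y_j$ given $\G$ is then within $O(\bar\omega_k+e^{-\kappa})$ of $\Pi_\beta(\cdot\vert W_\beta(x))$. For $k<R+2$ we bound this distance by $2$.

Given $\G$ we have $Y_j\in S_{\beta_j}\subseteq S_{\beta/2}$, so Lemma~\ref{lem:path}(c) applies to each integrand in (\ref{eq:xi}). The intervals $[\beta_j,\beta_{j+1}]$ with $j\in I_k$ have total measure at most $3\eta$ for $\rmd\beta/\beta$. By (\ref{eq:budget}),
\begin{equation}\label{eq:mean}
\PE_x(\xi\vert\G)\geq-O\Big(\eta\kappa\big(R+\kappa\lambda+Ke^{-\kappa}\big)\Big)-\lambda N^{-8}\geq-O(\varepsilon).
\end{equation}
Jensen's inequality gives $\PE_xe^\xi\geq\PP_x(\G)\exp\PE_x(\xi\vert\G)$. We have proved that
\begin{equation}\label{eq:lower}
\bar\nu(x)\geq e^{-O(\varepsilon)}\rho(x)\qquad\mbox{whenever }\rho(x)\geq1/N.
\end{equation}

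\subsection{The mass of $\rho$}
We compare $\rho$ with the output of an idealized sampler. Let $\gamma_k=e^{-(q-k)\eta}$ for $1\leq k\leq q$, where $q\geq1$ is minimal such that $\gamma_1\leq\beta_0$. Then $q\leq N$ and $\gamma_1\geq N^{-2}$.

Start from $A_0=\Theta$. For $k=1,\ldots,q-1$, draw $y_k\sim\Pi_{\gamma_k}(\cdot\vert A_{k-1})$. Abort if $\e(y_k)>m(A_{k-1})+\kappa/\gamma_k$. Otherwise set
\[s_k=m(A_{k-1})+\tau/\gamma_k,\qquad A_k=V_{y_k}(s_k),\]
so that $A_k$ is a well. At the end, output $x\sim\Pi_1(\cdot\vert A_{q-1})$. By (\ref{eq:well}), the probability of aborting is at most $qN^2e^{-\kappa}\leq1/N$. So the output has a density $\tilde\rho$ of mass at least $1-1/N$.

Since $\kappa+\tau e^{-\eta}\leq\tau$, we have $s_{k+1}\leq s_k$, and hence $A_{k+1}\subseteq A_k$. Therefore $A_k=V_x(s_k)$, and by induction the output $x$ determines all the $A_k$. Given $A_{k-1}$, there are finitely many possible values of $A_k$, and the value $A$ has probability at most $\Pi_{\gamma_k}(A\vert A_{k-1})$. Put $A(\beta)=\Theta$ for $\beta\leq\gamma_1$, and $A(\beta)=A_k$ for $\gamma_k<\beta\leq\gamma_{k+1}$. Then, for every possible output $x$,
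\begin{align*}
\tilde\rho(x)&\leq\frac{e^{-\e(x)}}{Z_1(A_{q-1})}\prod_{k=1}^{q-1}\frac{Z_{\gamma_k}(A_k)}{Z_{\gamma_k}(A_{k-1})}
=\frac{e^{-\e(x)}}{Z_{\gamma_1}}\prod_{k=1}^{q-1}\frac{Z_{\gamma_k}(A_k)}{Z_{\gamma_{k+1}}(A_k)}=\rho_A(x).
\end{align*}

Now fix $x$ with $\tilde\rho(x)\geq1/N$. By (\ref{eq:rhoA}) and monotonicity, $0\leq-m(A_{k-1})\leq\kappa/\gamma_k$. Hence $\tau/\gamma_{k+1}\leq s_k\leq\tau/\gamma_k$, which gives
\[S_{\beta e^{2\eta}}\subseteq A(\beta)\subseteq S_\beta\qquad(0<\beta\leq1).\]
By (\ref{eq:crit}), $x$ is regular. The well $W_\beta(x)$ lies between the same two sets, and it equals $A(\beta)$ for $\beta\leq\gamma_1$. Parts (b) and (c) of Lemma~\ref{lem:path} therefore give
\[\log\frac{\rho_A(x)}{\rho(x)}\leq\int_{\gamma_1}^1\Big(16\kappa\big[\Omega(\beta)-\Omega(\beta e^{2\eta})\big]+N^{-8}\Big)\frac{\rmd\beta}\beta.\]
The integral of the bracket telescopes, and it is at most $2\eta\cdot3\kappa$ by Lemma~\ref{lem:path}(a). So $\rho\geq e^{-O(\varepsilon)}\tilde\rho$ on $\{\tilde\rho\geq1/N\}$. This set has $\tilde\rho$-mass at least $1-2/N$, whence
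\begin{equation}\label{eq:mass}
\int\rho\geq1-O(\varepsilon).
\end{equation}

\subsection{Conclusion}
By (\ref{eq:lower}), $\int(\rho-\bar\nu)^+\leq1/N+O(\varepsilon)$. With (\ref{eq:mass}) we get
\[\|\bar\nu-\rho\|_\tv=2\int(\rho-\bar\nu)^++1-\int\rho=O(\varepsilon).\]
Part (a) now follows from Lemma~\ref{lem:forget}.

The quantity inside the absolute value in (b) is $-\xi$, for $x=Y_T$. If $\rho(x)\geq1/N$, then $\bar\nu(x)=\rho(x)\PE_xe^\xi$ and (\ref{eq:mean}) give
\[\rho(x)\,\PE_x(e^\xi-1-\xi\,\vert\,\G)\leq(1+O(\varepsilon))\bar\nu(x)-(1-O(\varepsilon))\rho(x).\]
The integral of the right side over $\{\rho\geq1/N\}$ is $O(\varepsilon)$. Also $e^\xi-1-\xi$ is nonnegative, and it is at least $r^2/3$ when $|\xi|>r$. Finally, $\PP_x(\G^c)=O(\varepsilon)$ on this set, and $\nu^{(T)}$ is within $O(\varepsilon)$ of $\rho\mathbf 1_{\{\rho\geq1/N\}}$. Markov's inequality gives (b).\qed

\section{Proof of Theorem \ref{thm:weights}}\label{sec:proof:weights}
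We apply Theorem~\ref{thm:main} to the part of the cycle in which the modes separate, and then show that no mass moves between modes afterwards.

\smallskip
\noindent\emph{Rescaling.} Counted from the middle of the cycle, the inverse temperatures are $\sin^2(\pi j/L_n)$. If $t_\infty<\infty$, put $\bar t=t_\infty$ and $b_n=1$. Otherwise fix a large constant $\bar t$, greater than every $1/h_{ij}$ with $i\neq j$, and let $b_n$ be the first of these values that exceeds $\bar t\tau_n/n$. In both cases $\gamma_n\eqdef nb_n\sim\bar t\tau_n$.

Until it reaches $b_n$, the chain is a cooling phase for the energy $\gamma_nU_n$, with inverse temperatures $\beta/b_n$ and proposal parameter $\sigma^2/\gamma_n$. We are in the setting of Remark~\ref{rem:rwm}, with $\Lambda$ of order $\tau_n$. The number of steps $T_n$ is of order $L_n\sqrt{b_n}=e^{\tau_n}\sqrt{\gamma_n}$, so $\log T_n\sim\tau_n$. The rescaled increments are $O(1/T_n)$. Theorem~\ref{thm:main} therefore applies with $N=\tau_n^{O(1)}$, where constants may now depend on $U$, $p$, $\sigma$ and $\bar t$. It shows that the law of the chain on reaching $b_n$ is within $o(1)$ of
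\[\rho_n(x)=\exp\Big(-\gamma_nU_n(x)+\int_0^{\gamma_n/\tau_n}e_n(t,x)\,\rmd t\Big).\]
Here $e_n(t,x)$ is the mean of $\tau_nU_n$ under the density proportional to $e^{-t\tau_nU_n}$ on the set
\begin{equation}\label{eq:Wn}
\Big\{y:\;H_n^\star(x,y)<U_n(x)+\frac{\log T_n}{t\tau_n}\Big\},
\end{equation}
and $H_n^\star$ is the communication height for (\ref{eq:H}) with $U_n$ in place of $\e$.

\smallskip
\noindent\emph{Evaluation of $\rho_n$.} The functions $H_n^\star$ are uniformly Lipschitz, and they converge uniformly to the communication height of $U$. Fix $i$ and $\zeta\in\mathbb R^p$, and let $x_n=\theta_{i,n}+\zeta/\sqrt{\tau_n}$. There is a small $c>0$ such that, for large $n$, the set (\ref{eq:Wn}) equals $\Theta$ for all $t\leq c$. By Laplace's method,
\[\exp\int_0^ce_n(t,x_n)\rmd t=\Big(\int e^{-c\tau_nU_n}\Big)^{-1}\sim\frac{(c\tau_n/2\pi)^{p/2}}{z_c(J_0)}.\]
Write $t_0=c$ and $t_{r+1}=\bar t$, and let $t_\ell<t<t_{\ell+1}$. For large $n$, the set (\ref{eq:Wn}) contains a fixed neighborhood of each $\theta_j$ with $j\in J_\ell$, and it misses a fixed neighborhood of each other $\theta_j$. Laplace's method gives
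\[e_n(t,x_n)\to\frac p{2t}-\frac{\rmd}{\rmd t}\log z_t(J_\ell).\]
The functions $e_n(\cdot,x_n)$ are uniformly bounded on $[c,\bar t+1]$, because for such $t$ the set (\ref{eq:Wn}) contains a fixed neighborhood of $\theta_i$. Also $\gamma_nU_n(x_n)\to\bar t\,(\delta_i+\frac12\zeta^\top\nabla^2U(\theta_i)\zeta)$. Integrating in $t$ and comparing with (\ref{eq:w}), we obtain
\[\tau_n^{-p/2}\rho_n(x_n)\to w_i\,\frac{(\bar t/2\pi)^{p/2}}{v_i}\exp\Big(-\frac{\bar t}2\,\zeta^\top\nabla^2U(\theta_i)\zeta\Big).\]
The limit integrates to $w_i$. By Fatou's lemma, $\liminf_n\int_B\rho_n\geq w_i$ for every ball $B$ around $\theta_i$. As $\sum_iw_i=1$, this proves the theorem when $t_\infty<\infty$.

\smallskip
\noindent\emph{The rest of the cycle.} Let $t_\infty=\infty$, and fix a small ball $B$ around $\theta_i$. There are $h>0$ and a ball $B'$ around $\theta_i$, not depending on $\bar t$, such that for large $n$,
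\[B'\subseteq V\eqdef\{y:H_n^\star(\theta_{i,n},y)<h\}\subseteq B,\qquad U_n\leq h/2\mbox{ on }B'.\]
Take the common part of $\rho_n\mathbf 1_{B'}$ and the law of the chain on reaching $b_n$. It has mass at least $w_i-o(1)$. By (\ref{eq:rhoA}), $\rho_n\leq e^{3\log^2N}=e^{o(\tau_n)}$. So the density of this common part is at most $F_{b_n}$, where
\[F_\beta\eqdef e^{o(\tau_n)-\gamma_nh/2}\,e^{-n\beta(U_n-h)}\mathbf 1_V.\]

Let this part evolve, and kill it when it leaves $V$. The function $F_\beta$ increases with $\beta$, and the killed kernel at inverse temperature $\beta$ maps $F_\beta$ to a density at most $F_\beta$. So the surviving density is always at most $F_\beta$, for the current $\beta$. Every move from $V$ to $V^c$ has height at least $nh$ for the energy $nU_n$. The total mass killed is thus at most
\[L_n\Big(\frac n{2\pi\sigma^2}\Big)^{p/2}e^{o(\tau_n)-\gamma_nh/2}.\]
Since $\log L_n+\log n=O(\tau_n)$ and $\gamma_n\sim\bar t\tau_n$, this tends to zero if $\bar t$ was chosen large enough. Hence $\liminf_n\nu_n(B)\geq w_i$ for each $i$, and the theorem follows.\qed

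\appendix

\section{PROOFS OF LEMMAS \ref{lem:poinc} AND \ref{lem:forget}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:poinc}]
Let $\Dir$ be one half of the double integral in the statement. Every cell that meets $V$ lies in $V_x(s+1)\subseteq S$. Call two such cells, possibly equal, linked if they contain points $y,z\in V$ with $H(y,z)<s$. On the product of two linked cells we have $H<s+1$, and so $c_j\geq a_je^{-\beta_js}/(2eN)$. The average of $(u(y)-u(z))^2$ over that product is therefore at most $4eN^3e^{\beta_js}\Dir/a_j$.

Any two cells that meet $V$ are joined by a path of at most $N$ links. Choose independent random points in the cells of the path and use the triangle inequality in $L^2$. The average of $(u(y)-u(z))^2$ over the product of the two end cells is then at most $4eN^5e^{\beta_js}\Dir/a_j$. Summing over pairs of cells gives the same bound for $\iint_{V\times V}(u(y)-u(z))^2$. This integral equals $2|V|\int_V(u-\bar u)^2$, where the measure $|V|$ of $V$ is at least $1/N$.
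\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Normalize so that $\min\e=0$. For $j\leq N^{12}$ we have $\beta_j\leq2\beta_0$, and hence $0\leq\beta_j\e\leq2$. Apply Lemma~\ref{lem:poinc} to $\Theta=V_x(1/\beta_0+2)$, with $x$ a minimizer of $\e$. It shows that $M_j$ has spectral gap at least $e^{-4}N^{-8}\geq N^{-9}$.

From any point, the chain jumps with probability at least $N^{-4}$, and the jump part of $M_j$ has density at most $N^2$. So a jump occurs in the first $N^5$ steps with probability at least $1-e^{-N}$, and on this event the conditional density at time $N^5$ is at most $2N^7$. Let $\chi_j$ be the chi-square divergence of the conditional law at time $j\geq N^5$ from $\Pi_{\beta_j}$. Then $\chi_{N^5}\leq N^8$. Since $\Pi_{\beta_{j-1}}/\Pi_{\beta_j}\leq1+N^{-20}$ and $M_j$ is positive semidefinite,
\[\chi_j\leq(1-N^{-9})\big[(1+N^{-20})(1+\chi_{j-1})-1\big]\leq(1-N^{-10})\chi_{j-1}+N^{-20}.\]
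This is a recursion of the kind derived in \cite{wang}. It gives $\chi_j\leq N^{-2}$ at $j=N^{12}$. So, for every initial law, the law at that time is within $2/N$ of $\Pi_{\beta_j}$. Apply this to both $\nu^{(0)}$ and $\Pi_{\beta_0}$, and use the fact that the remaining kernels contract total variation.
\end{proof}

\section{PROOF OF COROLLARY \ref{cor:pred}}\label{app:pred}
Let $U(\theta)=\mathsf R(f_\theta)-\mathsf R_\star$. By the uniform law of large numbers, $U_n\to U$ in $C^2$ almost surely. The functions $\log f_\theta$ form a bounded class that is Lipschitz in a finite-dimensional parameter, so $\|U_n-U\|_\infty=O_P(n^{-1/2})$. As $\tau_n=o(\sqrt n)$, we get $\tau_nU_n(\theta_{i,n})\to0$ in probability. Every subsequence thus has a further subsequence along which H\ref{H3} holds almost surely, with $t_\infty=\infty$ and all $\delta_i=0$. The product (\ref{eq:w}) then telescopes to $w_i=v_i/\sum_jv_j$.

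The map $\nu\mapsto\mathsf R(f_\nu)$ is weakly continuous, by dominated convergence. So Theorem~\ref{thm:weights} gives the stated limit of $\mathsf R(f_{\nu_n})$. By strict concavity of the logarithm, this limit is less than $\sum_iw_i\mathsf R(f_{\theta_i})=\mathsf R_\star$.

The posterior concentrates near $\{\theta_1,\ldots,\theta_d\}$. By Laplace's method, its log-odds between modes $i$ and $j$ equal
\[n\big(U_n(\theta_{j,n})-U_n(\theta_{i,n})\big)+O_P(1)=\sum_{k=1}^n\log\frac{f_{\theta_i}({\bf y}_k)}{f_{\theta_j}({\bf y}_k)}+O_P(1),\]
where we used $\nabla U_n(\theta_i)=O_P(n^{-1/2})$. The summands have mean zero and positive variance. By the central limit theorem, the absolute log-odds tend to infinity in probability. So the largest posterior mode weight tends to one, and $\mathsf R(f_\Pi)\to\mathsf R_\star$ in probability.\qed

\end{document}
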